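\documentclass{article}
\usepackage{times}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pcal}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On Adaptive Matrix Completion without Concentration Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Krishnamurthy and Singh proved that a one-pass adaptive algorithm exactly recovers a rank $r$ matrix with column space coherence $\mu_0$ from $r$ full columns and $O(r\mu_0\log^2(r/\delta))$ entries of every other column, with failure probability $\delta$ and no assumption on the row space.
Their proof uses the scalar, vector, and matrix Bernstein inequalities, and a later improvement uses the matrix Chernoff bound.
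We give a proof from first principles that computes one expectation exactly and then applies Markov's inequality and a union bound.
It also gives a stronger conclusion: with $m$ samples per column, the same algorithm fails with probability at most $r(r+1)(1-\frac{1}{r\mu_0})^m$.
Whenever this bound is below one, it is within a factor of three of the failure probability on a block matrix.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A low rank matrix may have a direction that appears in only one of its columns, and a sampling scheme fixed in advance cannot know which column deserves attention.
An adaptive scheme can inspect a few entries of each column and read the rest only when those entries show something new.
The main theorem of \citet[Theorem 1]{ks14} says that this strategy recovers the matrix exactly as long as its column space is incoherent, and that the number of entries inspected per column need not grow with the size of the matrix.

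The existing analyses of this algorithm show that subsampling approximately preserves lengths, which is why they need concentration of measure.
Exact recovery requires only that subsampling not send a nonzero vector of the column space to zero.
We attach a matrix to each sampled coordinate in such a way that any such vector is fixed by the product of these matrices.
The mean squared norm of the product can be computed exactly, and it is exponentially small.

This paper contains two results:
\begin{enumerate}
\item We prove the theorem of Krishnamurthy and Singh in full, for their algorithm, including its sample complexity and running time.
The proof uses no outside results and gives a smaller risk bound.
\item We show that the short proof loses almost nothing: it determines the worst-case risk of the algorithm up to a factor of three.
\end{enumerate}

After fixing notation below, we review earlier proofs in Section~\ref{sec:related}.
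Section~\ref{sec:results} states the algorithm and the two theorems, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:discussion} comments on the scope of the method.
The entire proof of the main theorem is in Section~\ref{sec:proof_ub}.

\subsection{Preliminaries}

The unknown matrix $X\in\RR^{d\times n}$ is fixed, has columns $x_1,\ldots,x_n$, and has rank $r\ge1$.
The risk of an estimate $\hat X$ is $R_{01}(\hat X)=\PP(\hat X\ne X)$, where the probability is over the sampling.
Logarithms are natural.

One letter denotes both a subspace and a matrix whose columns are an orthonormal basis for it.
Let $U\in\RR^{d\times r}$ be the column space of $X$, with rows $u_1^T,\ldots,u_d^T$, so that $\sum_i u_iu_i^T=U^TU=I_r$.
Write $\Pcal_A$ for the orthogonal projector onto the range of a matrix $A$ and $A^\dagger$ for its pseudoinverse, so that $\Pcal_A=AA^\dagger$.
The coherence of $U$ is
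\[
\mu(U)=\frac dr\max_{i\in[d]}\|\Pcal_Ue_i\|_2^2=\frac dr\max_{i\in[d]}\|u_i\|_2^2\ \ge 1,
\]
where $[d]=\{1,\ldots,d\}$.

A \emph{random list} is a sequence $\Omega=(i_1,\ldots,i_m)$ of independent uniform elements of $[d]$.
For $x\in\RR^d$ we set $x_\Omega=(x(i_1),\ldots,x(i_m))^T$, and for a matrix $A$ with $d$ rows, $A_\Omega$ consists of rows $i_1,\ldots,i_m$ of $A$.

Running time is measured as in \citet{ks14}.
Arithmetic is exact, reading an entry or drawing an index takes constant time, and $\hat X$ is stored as a basis together with a coefficient vector for each column.

\section{Related Work}
\label{sec:related}

The algorithm is due to \citet{ks13}, whose first analysis needed on the order of $r^{3/2}\mu_0\log(r/\delta)$ samples per column.
\citet{ks14} reduced this to $32r\mu_0\log^2(10r^2/\delta)$ by sharpening a deviation bound of \citet{brn10} for the distance from a subsampled vector to a subsampled subspace.

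The closest earlier proof is that of \citet[Theorem 5]{bz16}, who obtain $O(r\mu_0\log(r/\delta))$ samples per column and also allow a few randomly corrupted columns.
They base the analysis on the event that $U_\Omega$ has rank $r$, and we follow them in this.
They control that event with the matrix Chernoff bound \citep{tropp12}, which shows that $m\ge8r\mu_0\log(r/\delta)$ suffices; see \citet{iw14} for related estimates.

\citet{rp20} and \citet{ram22} give combinatorial analyses in terms of the sparsest vector in the column space.
Their randomized algorithms differ from the one studied here in that they retain a pivot row for each direction found, so that new samples need only detect one vector at a time.
The algorithm of Krishnamurthy and Singh discards its list after each discovery, and the next list must determine the whole current subspace again.

That randomly sampled rows span is a familiar phenomenon, and we claim no priority for the statement of Lemma~\ref{lem:inj} below.
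\citet{karger98} studies it for matroids with many disjoint bases.
For recovery from a random union of rows and columns, \citet{hariri26} reports a direct span argument in Section~3 of that paper, which we know only from its description in the introduction.

The idea behind our proof of the lemma comes from iterative linear solvers.
\citet{sv09} analyze the randomized Kaczmarz method by showing that projecting orthogonally to a random row contracts every vector in mean square.
We damp these projections so that the contraction becomes an identity, and use their product as a certificate of rank.
The block subspace in our lower bound is the usual coupon collector obstruction, as in \citet{ct10}.

\section{Results}
\label{sec:results}

We first state the recovery guarantee and compare its proof with the earlier ones.
We then give a matching lower bound for the same algorithm.

\subsection{Matrix Completion}

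\begin{algorithm}[t]
\caption{Adaptive matrix completion \citep{ks13,ks14}, with parameter $m$}
\label{alg:mc}
\begin{enumerate}
\item Start with an empty basis $V$ and a random list $\Omega$ of length $m$.
\item For $t=1,\ldots,n$, read $x_{t\Omega}$ and do one of the following.
\begin{enumerate}
\item If $x_{t\Omega}\ne\Pcal_{V_\Omega}x_{t\Omega}$: read all of $x_t$, set $\hat x_t=x_t$, extend $V$ by a Gram--Schmidt step on $x_t$, and replace $\Omega$ by an independent random list.
\item Otherwise: set $\hat x_t=VV_\Omega^\dagger x_{t\Omega}$.
\end{enumerate}
\item Output $\hat X=[\hat x_1,\ldots,\hat x_n]$.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg:mc} keeps an orthonormal basis $V$ for the columns it has read in full.
If the sampled entries of the next column agree with some vector of $V$, it outputs such a vector, and otherwise it reads the column.
While $V$ is empty, the projection and the estimate in step 2(b) are zero.

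The original formula for step 2(b) inverts $V_\Omega^TV_\Omega$.
When the inverse exists we have $V_\Omega^\dagger=(V_\Omega^TV_\Omega)^{-1}V_\Omega^T$, so the pseudoinverse serves only to define the algorithm in the singular case.
Both of our risk bounds remain true if that case is counted as a failure.

\begin{theorem}
\label{thm:ub}
Suppose that $X\in\RR^{d\times n}$ has rank $r$ and that its column space satisfies $\mu(U)\le\mu_0$.
For every $m\ge1$, the output of Algorithm~\ref{alg:mc} satisfies
\begin{equation}
\label{eq:risk}
R_{01}(\hat X)\ \le\ r(r+1)\left(1-\frac1{r\mu_0}\right)^m\ \le\ 10r^2\exp\left\{-\sqrt{\frac{m}{32r\mu_0}}\right\}.
\end{equation}
For $\delta\in(0,1)$, the risk is at most $\delta$ if $m\ge r\mu_0\log(r(r+1)/\delta)$, and in particular if $m\ge32r\mu_0\log^2(10r^2/\delta)$.
Every run reads at most $dr+nm$ entries and takes time $O(nmr+r^3m+dr^2)$.
\end{theorem}

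The rightmost bound in \eqref{eq:risk}, the second condition on $m$, and the two resource bounds make up Theorem~1 of \citet{ks14}.
Their side condition $m\ge4r\mu_0\log(2r/\delta)$ is not needed.

The original proof bounds the residual in step 2(a) in terms of three random quantities and controls each with a different Bernstein inequality.
It must then bound the coherence of the intermediate subspaces and residual vectors, and treat detection and reconstruction separately.
The proof of \citet{bz16} needs only a bound on the rank, but delegates it to the matrix Chernoff bound, whose standard proofs rest on the Golden--Thompson inequality or Lieb's concavity theorem.
None of these ingredients appears below.

An elementary alternative, in the spirit of matroid sampling, is to follow the rank one draw at a time.
For this one bounds, for every subspace, the number of rows lying outside it, and then runs a recursion conditional on the current span.
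Our argument dispenses with these two steps as well: it never refers to the span of the earlier draws, because every draw contributes the same scalar factor to the expectation.

\subsection{Necessary Conditions for the Algorithm}

The next theorem shows that the first bound in \eqref{eq:risk} has the correct rate in $m$ and the correct order in its prefactor.
It plays no part in the proof of Theorem~\ref{thm:ub}.

\begin{theorem}
\label{thm:lb}
Suppose that $\mu_0\ge1$, that $d/(r\mu_0)$ is an integer, and that $n\ge2r$.
There is a rank $r$ matrix $X\in\RR^{d\times n}$ with $\mu(U)=\mu_0$ on which, for every $m\ge1$, Algorithm~\ref{alg:mc} has risk
\[
R_{01}(\hat X)\ \ge\ \frac{\rho}{2+\rho}\ \ge\ \frac13\min\{1,\rho\},
\qquad\text{where }\rho=r(r+1)\left(1-\frac1{r\mu_0}\right)^m.
\]
\end{theorem}

For these parameters, the worst-case risk therefore lies between $\frac13\min\{1,\rho\}$ and $\min\{1,\rho\}$.
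This is a statement about Algorithm~\ref{alg:mc}, and not about all adaptive procedures.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:ub}}
\label{sec:proof_ub}

Call a list $\Omega$ \emph{bad} if some nonzero $x\in U$ has $x_\Omega=0$.

\begin{lemma}
\label{lem:inj}
If $\mu(U)\le\mu_0$, a random list of length $m$ is bad with probability at most $r(1-\frac1{r\mu_0})^m$.
\end{lemma}

\begin{proof}
Since $\|u_i\|_2^2\le r\mu_0/d$, we can form the positive semidefinite square roots
\[
B_i=\left(I_r-\frac{d}{r\mu_0}u_iu_i^T\right)^{1/2},
\qquad\text{which satisfy}\qquad
\frac1d\sum_{i=1}^dB_i^2=\left(1-\frac1{r\mu_0}\right)I_r.
\]
For $\Omega=(i_1,\ldots,i_m)$ let $W=B_{i_m}\cdots B_{i_1}$.
Averaging over the independent indices $i_m,i_{m-1},\ldots,i_1$ in that order gives
\begin{equation}
\label{eq:identity}
\EE\,W^TW=\EE\,B_{i_1}\cdots B_{i_{m-1}}B_{i_m}^2B_{i_{m-1}}\cdots B_{i_1}=\left(1-\frac1{r\mu_0}\right)^mI_r.
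\end{equation}
If $\Omega$ is bad, some unit vector $z\in\RR^r$ has $(Uz)_\Omega=0$, that is, $u_i^Tz=0$ for all $i$ in $\Omega$.
Every factor of $W$ then fixes $z$, so $\tr(W^TW)\ge\|Wz\|_2^2=1$.
By Markov's inequality and \eqref{eq:identity},
\[
\PP(\Omega\text{ is bad})\le\EE\tr(W^TW)=r\left(1-\frac1{r\mu_0}\right)^m.\qedhere
\]
\end{proof}

We turn to the algorithm.
At all times $V\subseteq U$.
A column that already lies in $V$ goes to step 2(b), so each execution of step 2(a) raises the dimension of $V$.
That step therefore runs at most $r$ times, and the algorithm reads at most $dr+nm$ entries and uses at most $r+1$ lists.

Draw these lists $\Omega_0,\ldots,\Omega_r$ in advance, and suppose that none is bad.
Then $V_\Omega$ always has independent columns, so the singular case does not arise.
Step 2(a) is exact.
In step 2(b), the vector $\hat x_t-x_t$ lies in $U$ and satisfies
\[
(\hat x_t-x_t)_\Omega=\Pcal_{V_\Omega}x_{t\Omega}-x_{t\Omega}=0,
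\]
so it is zero.
Hence $\hat X=X$.
Lemma~\ref{lem:inj} and a union bound over the $r+1$ lists give the first inequality in \eqref{eq:risk}.

For the other forms of the bound, put $s=m/(r\mu_0)$.
The middle term of \eqref{eq:risk} is at most $r(r+1)e^{-s}$, which is at most $\delta$ once $s\ge\log(r(r+1)/\delta)$.
It is also at most $10r^2e^{-\sqrt{s/32}}$, because $r(r+1)\le2r^2$, $\sqrt{s/32}\le s+1$, and $2e<10$.

It remains to count operations.
Computing $V_\Omega^\dagger$ costs $O(mr^2)$ and is done once per list, for a total of $O(r^3m)$.
For each column, the coefficients $c_t=V_\Omega^\dagger x_{t\Omega}$ and the test $x_{t\Omega}\ne V_\Omega c_t$ cost $O(mr)$, for a total of $O(nmr)$.
Each of the at most $r$ Gram--Schmidt steps costs $O(dr)$ and also yields the coefficients of the column just read.
Basis vectors never change once added, so all coefficient vectors remain valid after padding with zeros.
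\qed

\subsection{Proof of Theorem~\ref{thm:lb}}

Put $p=1/(r\mu_0)$ and $q=(1-p)^m$.
Choose disjoint sets $S_1,\ldots,S_r\subseteq[d]$ of size $pd$, with indicator vectors $b_1,\ldots,b_r$, and let $y_k=b_1+\cdots+b_k$.
Take
\[
X=[\,y_1,y_1,y_2,y_2,\ldots,y_r,y_r,0,\ldots,0\,].
\]
The vectors $b_j/\sqrt{pd}$ are an orthonormal basis of its column space, so $X$ has rank $r$ and $\mu(U)=\mu_0$.

Draw $\Omega_0,\ldots,\Omega_r$ in advance as before, and let $Z$ count the pairs $(j,k)$ with $1\le j\le k\le r$ for which $\Omega_k$ misses $S_j$.
We claim that $\hat X=X$ forces $Z=0$.
In a successful run the first copy of each $y_k$ is read in full, since it is outside the span of the earlier columns.
The second copy is then handled by step 2(b), with the list $\Omega=\Omega_k$ and with $V$ spanned by $b_1,\ldots,b_k$.
Suppose that $\Omega_k$ misses $S_j$ for some $j\le k$, and write $b_j=Vz$, so that $V_\Omega z=0$.
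The range of $V_\Omega^\dagger$ is orthogonal to the kernel of $V_\Omega$, so $b_j^T\hat x_t=z^TV_\Omega^\dagger x_{t\Omega}=0$.
But $b_j^Ty_k=pd>0$, a contradiction.

Now $Z$ counts $r(r+1)/2$ events of probability $q$, so $\EE Z=\rho/2$.
Any two of them occur together with probability at most $q^2$: they are independent if they concern different lists, and otherwise the probability is $(1-2p)^m\le q^2$.
Thus $\EE Z^2\le\EE Z+(\EE Z)^2$.
There is nothing to prove if $\rho=0$, and otherwise the Cauchy--Schwarz inequality gives
\[
R_{01}(\hat X)\ge\PP(Z>0)\ge\frac{(\EE Z)^2}{\EE Z^2}\ge\frac{\rho}{2+\rho}.
\]
Finally $2+\rho\le3\max\{1,\rho\}$, which gives the second inequality of the theorem.
\qed

\section{Discussion}
\label{sec:discussion}

The block matrix explains the proof of Lemma~\ref{lem:inj}.
In the basis of normalized block indicators, $B_i$ is the diagonal projector that deletes the block containing $i$, if there is one, and $\tr(W^TW)$ is the number of blocks that the list has missed.
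Identity \eqref{eq:identity} is then the usual first moment calculation for the coupon collector, and the square roots let the same calculation go through for any incoherent subspace.
The proof also shows that redrawing the list is unnecessary: if one list is kept throughout, the union bound disappears and the risk is at most $r(1-\frac1{r\mu_0})^m$.

The argument is specific to exact recovery.
It does not estimate the size of the residual in step 2(a), so it does not replace the deviation bound of \citet{ks14} in noisy problems, where that residual is compared with a positive threshold.
Their lower bound for passive sampling and their guarantee for low rank approximation are separate results, which we have not treated.

\end{document}
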